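# A Short Pathwise Proof of Stability for the Inverse Unscented Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse unscented Kalman filter (IUKF) lets a defender track the estimate that an adversary holds of the defender's state. Singh, Mishra and Chattopadhyay gave sufficient conditions for its error to be exponentially bounded in mean square. Their proof combines a stochastic Lyapunov argument with a bound on the Jacobian of a complete forward filter step. We replace both by one elementary estimate along sample paths, which covers the forward and inverse filters and makes four of the seven numbered conditions unnecessary. The original theorem also asserts boundedness with probability one. In its customary sense, a finite supremum over time, that clause is false, as we show by an example satisfying every hypothesis. We prove the sharp replacement: the error is almost surely $O(\sqrt{\log k})$.

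## I. Introduction

An adversary that tracks a target acts on its estimate of the target's state. To anticipate these actions, the target, or *defender*, must estimate that estimate. This inverse filtering problem was treated in [1] for an adversary using a Kalman filter, and in [2] for an extended Kalman filter (EKF). For an adversary using the unscented Kalman filter (UKF) [3], Singh, Mishra and Chattopadhyay introduced the inverse UKF (IUKF). Their main result [4, Theorem 2] gives conditions for its stochastic stability, expressed through the unknown matrices of Xiong, Zhang and Chan [5].

The proof appears in [6, Appendix A], and the recent account [7] takes the same approach. It first establishes stability of an augmented-state UKF through the stochastic Lyapunov lemma of [8]. It then checks that the IUKF meets the resulting conditions. The hard part is to bound the Jacobian of the IUKF's state transition, since that transition contains the forward filter's sigma points, Cholesky factors and gain.

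In this paper, we show that the Jacobian need not be estimated. The hypotheses make the measurement update uniformly invertible. After conjugation by this update, the error is propagated by the same matrices as the covariance, and their products decay geometrically. The triangle inequality then gives the mean-squared bound. The proof uses no differentiation, conditional expectation or cited stability result.

The theorem in [4] also calls the error "bounded with probability one". The phrase is not defined there, but in [8] and [2, Definition 2] it means that the supremum over all times is almost surely finite. We do not prove that assertion, because it is false (Section IV). We prove instead that the error is bounded in probability uniformly in time, and we find its optimal almost-sure growth bound.

Deducing geometric decay from a covariance inequality is classical in linear filtering [9], [10], and a related contraction argument for the EKF is given in [11]. Passing from a deterministic input-to-state bound to a probabilistic one is also a known technique; see, for example, [12]. The use of the inequalities C3 and C8 below to make the measurement update invertible is due to Singh et al. [6], [13]. Our step is to bound the inverse uniformly and let the update matrices cancel, so that the Jacobian never occurs alone. Like [4], we assume bounds on the unknown matrices. For conditions that can be checked before a forward filter is run, see [14].

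Vectors and matrices are written in bold. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the positive semidefinite order, and $\sqrt{\mathbf P}$ is the Cholesky factor of $\mathbf P$. Relations between random quantities hold almost surely.

## II. System Model

The defender's state, the adversary's measurement and the defender's measurement have dimensions $n_x$, $n_y$ and $n_a$. They satisfy

$$
\mathbf x_{k+1}=f(\mathbf x_k)+\mathbf w_k,\qquad
\mathbf y_k=h(\mathbf x_k)+\mathbf v_k,\qquad
\mathbf a_k=g(\hat{\mathbf x}_k)+\boldsymbol\epsilon_k, \tag{1}
$$

where $\hat{\mathbf x}_k$ is the adversary's estimate. The noises are zero-mean Gaussian with covariances $\mathbf Q_k$, $\mathbf R_k$ and $\overline{\mathbf R}_k$. They are independent of each other, across time, and of the initial conditions.

The sigma points of a mean $\mathbf m\in\mathbb R^n$ and a covariance $\mathbf P$, with parameter $\kappa>-n$, are $\mathbf m$ and the $2n$ points obtained by adding or subtracting a column of $\sqrt{(n+\kappa)\mathbf P}$. The first has weight $\kappa/(n+\kappa)$, and each of the others has weight $1/(2(n+\kappa))$. Moments of sigma points and of their images are taken with these weights.

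**Forward UKF:** The sigma points of $(\hat{\mathbf x}_k,\boldsymbol\Sigma_k)$ are mapped by $f$. The mean of the images is $\hat{\mathbf x}_{k+1|k}$, and their covariance plus $\mathbf Q_k$ is $\boldsymbol\Sigma_{k+1|k}$. The sigma points of this new pair are then mapped by $h$. This gives the mean $\hat{\mathbf y}_{k+1|k}$, the covariance $\boldsymbol\Sigma^y_{k+1}$ (with $\mathbf R_{k+1}$ added) and the cross-covariance $\boldsymbol\Sigma^{xy}_{k+1}$. The update is

$$
\mathbf K_k=\boldsymbol\Sigma^{xy}_k(\boldsymbol\Sigma^y_k)^{-1},\quad
\hat{\mathbf x}_k=\hat{\mathbf x}_{k|k-1}+\mathbf K_k(\mathbf y_k-\hat{\mathbf y}_{k|k-1}),\quad
\boldsymbol\Sigma_k=\boldsymbol\Sigma_{k|k-1}-\mathbf K_k\boldsymbol\Sigma^y_k\mathbf K_k^T. \tag{2}
$$

**Inverse UKF:** For the defender, one forward step is the state transition

$$
\begin{aligned}
\hat{\mathbf x}_{k+1}&=\widetilde f(\hat{\mathbf x}_k,\boldsymbol\Sigma_k,\mathbf x_{k+1},\mathbf v_{k+1})\\
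&\doteq\hat{\mathbf x}_{k+1|k}+\mathbf K_{k+1}\big(h(\mathbf x_{k+1})-\hat{\mathbf y}_{k+1|k}\big)+\mathbf K_{k+1}\mathbf v_{k+1}.
\end{aligned}\tag{3}
$$

The defender knows $\mathbf x_{k+1}$. It replaces $\boldsymbol\Sigma_k$ by a matrix $\boldsymbol\Sigma_k^*$, obtained by running the forward covariance recursion at its own estimates.

Given its estimate $\hat{\hat{\mathbf x}}_k$ and covariance $\overline{\boldsymbol\Sigma}_k$, the IUKF forms sigma points in dimension $n_z=n_x+n_y$. These have mean $(\hat{\hat{\mathbf x}}_k,\mathbf 0)$, covariance $\operatorname{diag}(\overline{\boldsymbol\Sigma}_k,\mathbf R_{k+1})$ and parameter $\bar\kappa$. Their images under $\widetilde f$ have mean $\hat{\hat{\mathbf x}}_{k+1|k}$ and covariance $\overline{\boldsymbol\Sigma}_{k+1|k}$. Mapping these images by $g$ gives $\hat{\mathbf a}_{k+1|k}$, $\overline{\boldsymbol\Sigma}^a_{k+1}$ (with $\overline{\mathbf R}_{k+1}$ added) and $\overline{\boldsymbol\Sigma}^{xa}_{k+1}$. The update has the form (2), with observation $\mathbf a_k$ and gain $\overline{\mathbf K}_k=\overline{\boldsymbol\Sigma}^{xa}_k(\overline{\boldsymbol\Sigma}^a_k)^{-1}$.

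Measurements begin at $k=1$. Accordingly, $\mathbf K_0$ and $\overline{\mathbf K}_0$ are zero, the index $0|{-1}$ denotes initial values, and relations involving measurements concern $k\ge1$.

## III. Stability Guarantees

We prove one deterministic estimate and apply it to each filter in turn.

**Definition 1.** We call a process $\{\boldsymbol\zeta_k\}_{k\ge0}$ *stochastically stable* if the following hold.

1. It is exponentially bounded in mean square [8]: for some $\eta,\nu>0$ and $\lambda\in(0,1)$,
$$\mathbb E\|\boldsymbol\zeta_k\|^2\le\eta\,\lambda^k\,\mathbb E\|\boldsymbol\zeta_0\|^2+\nu\qquad(k\ge0).$$
2. $\sup_k\mathbb P(\|\boldsymbol\zeta_k\|>t)\to0$ as $t\to\infty$.
3. With probability one, $\|\boldsymbol\zeta_k\|=O(\sqrt{\log k})$ as $k\to\infty$.

**Forward UKF:** Put $\widetilde{\mathbf x}_k=\mathbf x_k-\hat{\mathbf x}_k$ and $\widetilde{\mathbf x}_{k|k-1}=\mathbf x_k-\hat{\mathbf x}_{k|k-1}$. Let $\mathbf F_k$ be the Jacobian of $f$ at $\hat{\mathbf x}_k$, and $\mathbf H_k$ that of $h$ at $\hat{\mathbf x}_{k|k-1}$. The hypotheses of [4] concern diagonal matrices $\mathbf U^x_k,\mathbf U^y_k$ and matrices $\mathbf U^{xy}_k,\hat{\mathbf Q}_k,\hat{\mathbf R}_k$, which absorb the approximation errors. With

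$$
\mathbf D_k=\mathbf U^y_k\mathbf H_k,\qquad
\mathbf C_k=\mathbf I-\mathbf K_k\mathbf D_k,\qquad
\mathbf A_k=\mathbf U^x_k\mathbf F_k\mathbf C_k,
$$

and $\mathbf C_0=\mathbf I$, they are specified by

$$\widetilde{\mathbf x}_{k+1|k}=\mathbf U^x_k\mathbf F_k\widetilde{\mathbf x}_k+\mathbf w_k,\tag{4}$$

$$\mathbf y_k-\hat{\mathbf y}_{k|k-1}=\mathbf D_k\widetilde{\mathbf x}_{k|k-1}+\mathbf v_k,\quad\text{so that}\quad
\widetilde{\mathbf x}_k=\mathbf C_k\widetilde{\mathbf x}_{k|k-1}-\mathbf K_k\mathbf v_k,\tag{5}$$

$$\boldsymbol\Sigma_{k+1|k}=\mathbf A_k\boldsymbol\Sigma_{k|k-1}\mathbf A_k^T+\hat{\mathbf Q}_k,\tag{6}$$

$$\boldsymbol\Sigma^y_k=\mathbf D_k\boldsymbol\Sigma_{k|k-1}\mathbf D_k^T+\hat{\mathbf R}_k,\qquad
\boldsymbol\Sigma^{xy}_k=\begin{cases}\boldsymbol\Sigma_{k|k-1}\mathbf U^{xy}_k\mathbf D_k^T,&n_x\ge n_y,\\ \boldsymbol\Sigma_{k|k-1}\mathbf D_k^T\mathbf U^{xy}_k,&n_x<n_y.\end{cases}\tag{7}$$

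These relations [4, (15)–(20)] fix the meaning of the symbols in the hypotheses. In particular, $\hat{\mathbf Q}_k$ and $\hat{\mathbf R}_k$, written in [4] as noise covariances plus correction terms, are the remainders in (6) and (7).

The forward conditions of [4] follow. All constants are positive and independent of $k$.

**C1.** We separate the bounds into three groups:

- (a) $\|\mathbf H_k\|\le\bar h$, $\ \|\mathbf U^y_k\|\le\bar\beta$, $\ \|\mathbf U^{xy}_k\|\le\bar\gamma$, $\ \hat{\mathbf Q}_k\succeq\hat q\mathbf I$, $\ \hat{\mathbf R}_k\succeq\hat r\mathbf I$ and $\underline\sigma\mathbf I\preceq\boldsymbol\Sigma_{k|k-1}\preceq\bar\sigma\mathbf I$;
- (b) $\mathbf Q_k\preceq\bar q\mathbf I$ and $\mathbf R_k\preceq\bar r\mathbf I$;
- (c) $\|\mathbf F_k\|\le\bar f$ and $\|\mathbf U^x_k\|\le\bar\alpha$.

**C2.** Each $\mathbf U^x_k$ and each $\mathbf F_k$ is invertible.

**C3.** $\bar\sigma\bar\gamma\bar h^2\bar\beta^2<\hat r$.

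Under C1(a), relation (7) gives $\boldsymbol\Sigma^y_k\succeq\hat r\mathbf I$ and $\|\boldsymbol\Sigma^{xy}_k\|\le\bar\sigma\bar\gamma\bar h\bar\beta$. Hence

$$\|\mathbf K_k\|\le\ell\doteq\bar\sigma\bar\gamma\bar h\bar\beta/\hat r.\tag{8}$$

**Lemma 1** (Pathwise bound). *Consider any sequences of vectors and matrices that satisfy (4)–(7), C1(a) and C3, with the gain defined as in (2). There are $M>0$ and $\rho\in(0,1)$, depending only on the constants in C1(a), such that for all $k\ge0$,*

$$
\|\widetilde{\mathbf x}_k\|\le M\Big(\rho^k\|\widetilde{\mathbf x}_0\|+\sum_{j=1}^k\rho^{k-j}N_j\Big),\qquad N_j=2\|\mathbf w_{j-1}\|+\ell\|\mathbf v_j\|.\tag{9}
$$

*Proof.* By (8) and C3, $\|\mathbf I-\mathbf C_k\|\le\theta\doteq\ell\bar h\bar\beta<1$. Thus $\mathbf C_k$ is invertible, with

$$\|\mathbf C_k\|\le2,\qquad\|\mathbf C_k^{-1}\|\le(1-\theta)^{-1}.$$

Set $\boldsymbol\xi_0=\widetilde{\mathbf x}_0$. For $j\ge1$, set $\boldsymbol\xi_j=\mathbf C_j\mathbf w_{j-1}-\mathbf K_j\mathbf v_j$, so that $\|\boldsymbol\xi_j\|\le N_j$. Relations (4) and (5) become

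$$\widetilde{\mathbf x}_{k+1}=\mathbf C_{k+1}\mathbf A_k\mathbf C_k^{-1}\widetilde{\mathbf x}_k+\boldsymbol\xi_{k+1}.$$

On iteration, the inner factors $\mathbf C_i^{-1}\mathbf C_i$ cancel. With $\boldsymbol\Phi_{k,j}=\mathbf A_{k-1}\cdots\mathbf A_j$ and $\boldsymbol\Phi_{k,k}=\mathbf I$, we get

$$\widetilde{\mathbf x}_k=\sum_{j=0}^k\mathbf C_k\boldsymbol\Phi_{k,j}\mathbf C_j^{-1}\boldsymbol\xi_j.\tag{10}$$

Choose $\rho\in(0,1)$ with $\rho^2\ge1-\hat q/\bar\sigma$. Since $\hat{\mathbf Q}_k\succeq(\hat q/\bar\sigma)\boldsymbol\Sigma_{k+1|k}$, relation (6) gives $\mathbf A_k\boldsymbol\Sigma_{k|k-1}\mathbf A_k^T\preceq\rho^2\boldsymbol\Sigma_{k+1|k}$. Applying this $k-j$ times yields

$$
\underline\sigma\,\boldsymbol\Phi_{k,j}\boldsymbol\Phi_{k,j}^T
\preceq\boldsymbol\Phi_{k,j}\boldsymbol\Sigma_{j|j-1}\boldsymbol\Phi_{k,j}^T
\preceq\rho^{2(k-j)}\boldsymbol\Sigma_{k|k-1}
\preceq\rho^{2(k-j)}\bar\sigma\mathbf I.
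$$

Therefore $\|\boldsymbol\Phi_{k,j}\|\le\rho^{k-j}\sqrt{\bar\sigma/\underline\sigma}$. Taking norms in (10) proves (9) with $M=2(1-\theta)^{-1}\sqrt{\bar\sigma/\underline\sigma}$. ∎

**Theorem 1** (Forward UKF). *Under C1(a), C1(b) and C3, the errors $\widetilde{\mathbf x}_k$ and $\widetilde{\mathbf x}_{k|k-1}$ are stochastically stable.*

*Proof.* The bound (9) holds on almost every path, with deterministic $M$ and $\rho$. By C1(b), $(\mathbb EN_j^2)^{1/2}\le s\doteq2\sqrt{n_x\bar q}+\ell\sqrt{n_y\bar r}$. By the triangle inequality in $L^2$, the sum in (9) has $L^2$ norm at most $s/(1-\rho)$. Hence

$$\mathbb E\|\widetilde{\mathbf x}_k\|^2\le2M^2\rho^{2k}\,\mathbb E\|\widetilde{\mathbf x}_0\|^2+\frac{2M^2s^2}{(1-\rho)^2},\tag{11}$$

which is property 1. Markov's inequality for the same sum gives property 2, since $\|\widetilde{\mathbf x}_0\|$ is almost surely finite.

A zero-mean Gaussian variable of variance at most $c$ exceeds $2\sqrt{c\log j}$ in absolute value with probability at most $2j^{-2}$. The Borel–Cantelli lemma, applied to each noise coordinate, gives $\max_{j\le k}N_j=O(\sqrt{\log k})$ almost surely. With (9), this is property 3.

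Finally, (5) gives $\|\widetilde{\mathbf x}_{k|k-1}\|\le(\|\widetilde{\mathbf x}_k\|+N_k)/(1-\theta)$ for $k\ge1$. So the prediction error also satisfies (9), with a larger $M$. ∎

**Remark 1.** The unknown matrices depend on the noises. For instance, $\mathbf U^x_k$ generally depends on $\mathbf v_k$. This causes no difficulty, because every random matrix is removed before an expectation is taken.

**Inverse UKF:** Put $\mathbf e_k=\hat{\mathbf x}_k-\hat{\hat{\mathbf x}}_k$ and $\mathbf e_{k|k-1}=\hat{\mathbf x}_k-\hat{\hat{\mathbf x}}_{k|k-1}$. Let $\widetilde{\mathbf F}_k$ be the Jacobian of $\widetilde f(\cdot,\boldsymbol\Sigma_k,\mathbf x_{k+1},\mathbf 0)$ at $\hat{\hat{\mathbf x}}_k$, and $\mathbf G_k$ that of $g$ at $\hat{\hat{\mathbf x}}_{k|k-1}$. In [4], the IUKF's unknown matrices are defined as the counterparts of the forward ones. By (3), the process noise term is now $\mathbf K_{k+1}\mathbf v_{k+1}$. With

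$$
\overline{\mathbf D}_k=\overline{\mathbf U}^a_k\mathbf G_k,\qquad
\overline{\mathbf C}_k=\mathbf I-\overline{\mathbf K}_k\overline{\mathbf D}_k,\qquad
\overline{\mathbf A}_k=\overline{\mathbf U}^x_k\widetilde{\mathbf F}_k\overline{\mathbf C}_k,
$$

the defining relations are

$$\mathbf e_{k+1|k}=\overline{\mathbf U}^x_k\widetilde{\mathbf F}_k\mathbf e_k+\mathbf K_{k+1}\mathbf v_{k+1},\tag{12}$$

$$\mathbf a_k-\hat{\mathbf a}_{k|k-1}=\overline{\mathbf D}_k\mathbf e_{k|k-1}+\boldsymbol\epsilon_k,\quad\text{so that}\quad
\mathbf e_k=\overline{\mathbf C}_k\mathbf e_{k|k-1}-\overline{\mathbf K}_k\boldsymbol\epsilon_k,\tag{13}$$

$$\overline{\boldsymbol\Sigma}_{k+1|k}=\overline{\mathbf A}_k\overline{\boldsymbol\Sigma}_{k|k-1}\overline{\mathbf A}_k^T+\hat{\overline{\mathbf Q}}_k,\tag{14}$$

$$\overline{\boldsymbol\Sigma}^a_k=\overline{\mathbf D}_k\overline{\boldsymbol\Sigma}_{k|k-1}\overline{\mathbf D}_k^T+\hat{\overline{\mathbf R}}_k,\qquad
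\overline{\boldsymbol\Sigma}^{xa}_k=\begin{cases}\overline{\boldsymbol\Sigma}_{k|k-1}\overline{\mathbf U}^{xa}_k\overline{\mathbf D}_k^T,&n_x\ge n_a,\\ \overline{\boldsymbol\Sigma}_{k|k-1}\overline{\mathbf D}_k^T\overline{\mathbf U}^{xa}_k,&n_x<n_a.\end{cases}\tag{15}$$

Theorem 2 of [4] assumes C1–C3 and the following conditions, the last of which is unnumbered there. All constants except possibly $\underline y$ are positive.

**C4.** $\|\mathbf G_k\|\le\bar g$, $\ \|\overline{\mathbf U}^a_k\|\le\bar c$, $\ \|\overline{\mathbf U}^{xa}_k\|\le\bar d$, $\ \hat{\overline{\mathbf Q}}_k\succeq\hat c\mathbf I$, $\ \hat{\overline{\mathbf R}}_k\succeq\hat d\mathbf I$, $\ \underline p\mathbf I\preceq\overline{\boldsymbol\Sigma}_{k|k-1}\preceq\bar p\mathbf I$ and $\overline{\mathbf R}_k\preceq\bar\epsilon\mathbf I$.

**C5.** $\boldsymbol\Sigma^y_k\succeq\underline y\mathbf I$.

**C6.** $\|f(\cdot)\|\le\delta_f$ and $\|h(\cdot)\|\le\delta_h$.

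**C7.** Each $\widetilde{\mathbf F}_k$ is invertible, and $\|\widetilde{\mathbf F}_k^{-1}\|\le\bar a$.

**C8.** $\bar p\bar d\bar g^2\bar c^2<\hat d$.

We need only part of this list.

**Theorem 2** (IUKF). *Under C1(a), C1(b), C4 and C8, the error $\mathbf e_k$ is stochastically stable. In particular, it is exponentially bounded in mean square under the hypotheses of [4, Theorem 2].*

*Proof.* Relations (12)–(15) are an instance of (4)–(7), with $\mathbf K_{k+1}\mathbf v_{k+1}$ in place of $\mathbf w_k$ and $\boldsymbol\epsilon_k$ in place of $\mathbf v_k$. For this instance, C4 supplies C1(a), and C8 is C3. Put $\bar\ell=\bar p\bar d\bar g\bar c/\hat d$. Lemma 1 and the forward gain bound (8) give deterministic $\overline M>0$ and $\bar\rho\in(0,1)$ with

$$
\|\mathbf e_k\|\le\overline M\Big(\bar\rho^{\,k}\|\mathbf e_0\|+\sum_{j=1}^k\bar\rho^{\,k-j}\big(2\ell\|\mathbf v_j\|+\bar\ell\|\boldsymbol\epsilon_j\|\big)\Big).\tag{16}
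$$

The triangle inequality in $L^2$ now gives

$$
\mathbb E\|\mathbf e_k\|^2\le2\overline M^2\bar\rho^{\,2k}\,\mathbb E\|\mathbf e_0\|^2+\frac{2\overline M^2\big(2\ell\sqrt{n_y\bar r}+\bar\ell\sqrt{n_a\bar\epsilon}\big)^2}{(1-\bar\rho)^2}.
$$

The vectors $\mathbf v_j$ and $\boldsymbol\epsilon_j$ are zero-mean Gaussian with bounded covariances. So properties 2 and 3 follow from (16) exactly as they did from (9). ∎

**Remark 2.** The analysis in [4] neglects the errors caused by using $\boldsymbol\Sigma^*_k$ for $\boldsymbol\Sigma_k$ and by evaluating the forward gain at the IUKF's estimate. Lemma 1 permits arbitrary inputs. Any uniformly bounded error term may therefore be retained in (12), and it only adds a constant to (16).

**Remark 3.** If C6 is kept, even the iteration can be avoided. Suppose, in line with the standing assumption of [4], that the forward bounds persist wherever the IUKF evaluates $\widetilde f$, so that (8) holds there too. Let $W$ and $\overline W$ be the sums of the absolute weights of the forward and inverse filters. By (3),

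$$\|\widetilde f(\cdot,\cdot,\cdot,\mathbf v)\|\le b+\ell\|\mathbf v\|,\qquad b=W\delta_f+\ell(1+W)\delta_h.$$

Hence $\|\hat{\mathbf x}_k\|\le b+\ell\|\mathbf v_k\|$ and $\|\hat{\hat{\mathbf x}}_{k|k-1}\|\le b'\doteq\overline W\big(b+\ell\sqrt{(n_z+\bar\kappa)\bar r}\big)$ for $k\ge1$. Also $\|\overline{\mathbf K}_k\|\le\bar\ell$, by (15) and C4. Then (13) gives

$$\|\mathbf e_k\|\le(1+\bar\ell\bar g\bar c)\big(b+b'+\ell\|\mathbf v_k\|\big)+\bar\ell\|\boldsymbol\epsilon_k\|\qquad(k\ge1).$$

This yields stochastic stability without (12), (14) or C8.

## IV. Analytical Example

By (16), $\sup_k\|\mathbf e_k\|$ is finite whenever the noise sequences are bounded. The following example shows that Gaussian noise does not allow this conclusion. It plays no part in the proofs above.

**Proposition 1.** *There is a scalar system with smooth $f,h,g$ that satisfies C1–C8 and for which $\limsup_k|e_k|/\sqrt{\log k}$ is almost surely a positive constant. In this system the IUKF reproduces the forward covariance and gain exactly, and $f'$ and $h'$ are bounded everywhere, so the standing assumptions of [4] hold as well.*

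*Proof.* Put $\tau=2\pi/3$ and

$$\phi(x)=\tfrac1{18}\sin3x\,\cos^23x,\qquad f(x)=\sqrt2\,\tau\sin x+\phi(x),\qquad g\equiv0.$$

Let $h$ be smooth and bounded, with $|h'|\le1$ and $h(x)=x$ on $[-3,3]$. Take

$$Q_k=0,\qquad R_k=2\tau^2,\qquad\overline R_k=2,\qquad\kappa=\tfrac12,\qquad\bar\kappa=1.$$

Start from $x_0=\hat{\hat x}_0=0$, $\ \Sigma_0=\Sigma^*_0=2\tau^2/3$, $\ \overline\Sigma_0=1$ and $\hat x_0\sim\mathcal N(0,\Sigma_0)$. Since $f(0)=0$, we have $x_k=0$ for all $k$.

**Forward UKF:** Consider one step from any estimate $z$ with covariance $2\tau^2/3$. The sigma points are $z$ and $z\pm\tau$, each of weight $1/3$. Over these points, $\sin$ has mean $0$ and mean square $1/2$, while $\phi$ is constant. The predicted mean and covariance are therefore $\phi(z)$ and $\tau^2$.

The next sigma points, $\phi(z)$ and $\phi(z)\pm\tau\sqrt{3/2}$, lie in $(-3,3)$. Thus $\Sigma^{xy}=\tau^2$, $\Sigma^y=3\tau^2$ and $K=1/3$, and the updated covariance is again $2\tau^2/3$. None of these four values depends on $z$. Hence $\Sigma_k^*=\Sigma_k$, and

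$$\widetilde f(z,\Sigma_k,0,v)=\tfrac23\phi(z)+\tfrac13v.\tag{17}$$

We have $\phi'(x)=\frac16\cos3x\,(1-3\sin^23x)$ and $|\cos3x|\le3|\cos x|$, so $|\phi'(x)|\le|\cos x|$. Using also $2<\sqrt2\,\tau<3$ and $|\sin 3x|\le3|x|$, we obtain

$$|\cos x|\le|f'(x)|\le4,\qquad|\phi(x)|\le\tfrac12|x\cos x|,\qquad|\phi(x)|\le\tfrac16|x|.$$

Each $\hat x_k$ has a density, and the zeros of $\phi$ and $f'$ are countable. So, almost surely, $F_k\ne0$ and (4) holds with

$$U^x_k=\frac{\phi(\hat x_k)}{\hat x_kf'(\hat x_k)},\qquad0<|U^x_k|\le\tfrac12.$$

Relations (5) and (7) hold with $H_k=U^y_k=U^{xy}_k=1$ and $\hat R_k=2\tau^2$. Moreover, $|A_k|\le1/6$ and $2\tau^2/3\le\Sigma_{k|k-1}\le\tau^2$, so (6) gives $\hat Q_k\ge35\tau^2/36$. This verifies C1, C2, C5 and C6. Condition C3 reads $\tau^2<2\tau^2$.

**Inverse UKF:** Since $g\equiv0$, we have $G_k=\overline K_k=0$. Relations (13) and (15) hold with $\overline U^a_k=\overline U^{xa}_k=1$ and $\hat{\overline R}_k=2$. The map (17) is odd in $(z,v)$, so $\hat{\hat x}_k=0$ for all $k$ by induction. Thus $\widetilde F_k=\frac23\phi'(0)=\frac19$, which gives C7. The five sigma points yield

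$$\overline\Sigma_{k+1|k}=\tfrac29\tau^2+\tfrac4{27}\,\phi\Big(\sqrt{3\overline\Sigma_k}\Big)^2\in\big[\tfrac12,1\big].$$

Relation (12) holds with $\overline U^x_k=6\phi(\hat x_k)/\hat x_k$. Hence $|\overline A_k|\le1/9$, and (14) gives $\hat{\overline Q}_k\ge\frac12-\frac1{81}$. So C4 and C8 hold with $\bar p=\bar d=\bar g=\bar c=1$ and $\hat d=2$.

**Error growth:** Here $e_k=\hat x_k$, so (17) gives $|e_k-v_k/3|\le1/27$ for $k\ge1$. Independent standard normal variables $Z_k$ satisfy $\limsup_k|Z_k|/\sqrt{2\log k}=1$ almost surely, by the two Borel–Cantelli lemmas. Therefore

$$\limsup_{k\to\infty}\frac{|e_k|}{\sqrt{\log k}}=\frac{2\tau}{3}\quad\text{almost surely.}\qquad∎$$

Thus $\sup_k|e_k|=\infty$ almost surely, and the rate in property 3 cannot be improved. Since $\widetilde x_k=-e_k$, the same holds for the forward filter.

**Remark 4.** The choices $Q_k=0$ and $g\equiv0$ are allowed by the hypotheses and make them easy to check, but the failure is more general. In any system (1), condition on the initial values, all $\mathbf w_j$ and $\mathbf v_j$, and $\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_{k-1}$. Then $\mathbf e_k$ is Gaussian with covariance $\mathbf S_k=\overline{\mathbf K}_k\overline{\mathbf R}_k\overline{\mathbf K}_k^T$. When $\|\mathbf S_k\|\ge\delta>0$, projection on a leading eigenvector shows that $\|\mathbf e_k\|>t$ has conditional probability at least $\mathbb P(Z_1>t/\sqrt\delta)>0$.

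By Lévy's extension of the Borel–Cantelli lemma [15, §12.15], adapted events occur infinitely often almost surely on the set where their conditional probabilities have an infinite sum. Hence $\sup_k\|\mathbf e_k\|=\infty$ on almost every path along which $\mathbf S_k$ does not tend to zero.

## V. Summary

Mean-squared stability of both the forward UKF and the IUKF follows from one pathwise estimate. The Jacobian of the inverse filter's transition needs no bound, and conditions C2, C5, C6 and C7 can be dropped. In particular, $f$ and $h$ need not be bounded. Under Gaussian noise the error need not have a finite supremum over time, and the optimal almost-sure bound is $O(\sqrt{\log k})$.
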